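# Spark and Exact Recovery of the Sparse Banded Toeplitz Measurement Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The measurement matrix of Yue, Luo and Li is assembled from a sparse banded Toeplitz block. Each of the $M$ rows of this block is a shift of one filter of span $L$ with $H$ taps equal to $\pm1$. Two taps lie at the ends of the filter and the others are placed at random. This paper asks how sparse a signal must be for the block to identify it. Let $H\to\infty$ with $M/L$ tending to a positive constant, and put $d=HM/L$. For long filters, $L\ge H^{\sqrt d}$, it is proved that with high probability the spark lies between $e^{0.3\sqrt d}$ and $e^{1.82\sqrt d}$. Under the same conditions, a randomized polynomial-time decoder recovers any signal with at most $e^{0.3\sqrt d}$ nonzero entries from noiseless measurements. Basis pursuit already fails at sparsity $\exp((\ln H)^{2+o(1)})$, and the binary code checked by the same matrix has minimum distance $\exp(\Theta(\ln^2H))$.

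**Keywords:** compressed sensing, sparse Toeplitz matrix, spark, inclusion matrix, integer partitions

## 1 Introduction

Compressed sensing [1-2] reconstructs a sparse signal from fewer linear measurements than its length. The limit of any reconstruction method is set by the spark of the measurement matrix, which is the least number of linearly dependent columns. All $K$-sparse signals have different measurements exactly when the spark exceeds $2K$ [3].

Toeplitz matrices are attractive because they are realized by a single filter [4]. Their restricted isometry property (RIP) has been studied in depth for dense random filters [5-6]. To reduce the hardware cost further, Yue, Luo and Li [7] build their block matrix from a filter with only a few taps. They place a tap at each end, scatter the others at random, and keep the whole band. This gives the block $\mathbf A$ in their equation (5). The present paper studies that block, and asks how much sparsity a given number of taps can identify.

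The usual tools say little about this question. The first column of $\mathbf A$ has a single nonzero entry, which it typically shares with a column of weight two. The coherence is then at least $1/\sqrt2$, so the Gershgorin method certifies only 1-sparse signals. Expansion arguments [8] rely on rows that meet a set of columns exactly once, and Section 4.2 shows that they cannot reach the true spark.

Related work is found in coding theory and in unique continuation. Battaglioni et al. [9] use the same banded form as a binary parity-check matrix. They locate light codewords by polynomial division and describe tap patterns that force the distance down to $H$. Kasai [10] determines the distance of large random arrays of circulant permutation matrices by treating the shifts as independent variables and applying a theorem of Draisma, Kahle and Wiersig [11]. Li [12] bounds the support of solutions of $\sum_i g(\beta+e_i)=0$ on a simplex, with an exponent that is sharp for each fixed number of variables. Equation (6) below is of this type, but its number of variables grows and it holds only in a slab. No superpolynomial lower bound in $H$ appears to have been known for the spark of $\mathbf A$, over either the reals or the binary field.

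This paper determines the order of the logarithm of the spark. With $d=HM/L$, $M/L$ tending to a positive constant and $L\ge H^{\sqrt d}$, that order is $\sqrt d$ with high probability. Thus, for long filters, on the order of $\ln^2K$ random taps are necessary and sufficient to identify all $K$-sparse signals. The upper bound counts partitions. The lower bound transports a nonzero entry of a null vector to a random set of positions, and it also yields a decoder. Under the same assumptions, both basis pursuit and the binary code stop at a quasi-polynomial function of $H$.

## 2 Construction of the Sparse Toeplitz Matrix and Its Null Vectors

**Definition 1:** Let $T\subseteq\{0,1,\dots,L\}$ be a set of $H$ *taps* containing $0$ and $L$, and let $f_a\in\{-1,1\}$ for $a\in T$. Put $N=M+L$. The $M\times N$ matrix $\mathbf A$ acts on $\mathbf x=(x_0,\dots,x_{N-1})$ by

$$(\mathbf{Ax})_t=\sum_{a\in T}f_a\,x_{t+a},\qquad 0\le t\le M-1. \tag{1}$$

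In the random model, the $H-2$ remaining taps form a uniformly random subset of $\{1,\dots,L-1\}$. The signs are arbitrary. All asymptotic statements assume

$$H\to\infty,\qquad L\ge H,\qquad M/L\to\rho\in(0,\infty), \tag{2}$$

and use the notation $d=HM/L$. "With high probability" (w.h.p.) means with probability tending to 1 over the choice of $T$. Implied constants may depend on $\rho$. The condition $N\le 2M$ imposed in [7] is $M\ge L$, and it will not be needed.

Null vectors are obtained from the impulse responses of the filter. Let $F(z)=\sum_af_az^a$ and $\tilde F(z)=\sum_af_az^{L-a}$, and expand

$$\frac{f_0}{F(z)}=\sum_{\sigma\ge0}w_\sigma z^\sigma,\qquad \frac{f_0}{\tilde F(z)}=\sum_{\sigma\ge0}\tilde w_\sigma z^\sigma. \tag{3}$$

**Lemma 1:** The following hold over any field.

(a) The vector $\mathbf{Ax}$ and any $L$ consecutive entries of $\mathbf x$ determine $\mathbf x$, in $O(NH)$ operations.

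(b) For $0\le s\le M-1$, a nonzero null vector is given by

$$x_{s-\sigma}=w_\sigma\quad(0\le\sigma\le s),\qquad x_{s+L+\sigma}=-\tilde w_\sigma\quad(0\le\sigma\le M-1-s), \tag{4}$$

with all other entries zero.

*Proof.* (a) Suppose $x_s,\dots,x_{s+L-1}$ are known. The rows $t=s,s+1,\dots$ successively give $x_{t+L}$, and the rows $t=s-1,s-2,\dots$ successively give $x_t$.

(b) The first group of entries contributes to row $t$ the coefficient of $z^{s-t}$ in $F\cdot f_0/F$. The second contributes minus the coefficient of $z^{t-s}$ in $\tilde F\cdot f_0/\tilde F$. These are $f_0$ and $-f_0$ if $t=s$, and both are zero otherwise. Finally, $x_s=1$. ∎

## 3 Spark of the Matrix

### 3.1 Proof Method Based on Inclusion Matrices

Two algebraic lemmas are needed. The first is the rank theorem of Gottlieb and Kantor [13-14]. It is the only step of the lower bound that uses the real field.

**Lemma 2:** Let $\mathcal R=\mathbb R[z_1,\dots,z_n]/(z_1^2,\dots,z_n^2)$. If $n\ge2r+1$, then multiplication by $z_1+\dots+z_n$ is injective on the elements of degree at most $r$.

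*Proof.* Let $Y$ be a real function on the $k$-subsets of $\{1,\dots,n\}$, with $k\le r$. Expanding the squares gives

$$\sum_{|U|=k+1}\Big(\sum_{b\in U}Y(U\setminus\{b\})\Big)^2=\sum_{|U|=k-1}\Big(\sum_{b\notin U}Y(U\cup\{b\})\Big)^2+(n-2k)\sum_{|U|=k}Y(U)^2 .$$

The right side is positive unless $Y=0$. ∎

The second lemma says that a banded system with $W$ rows has no nonzero solution of degree below $W$. For polynomial rings this is a known consequence of the Buchsbaum–Rim complex [15]. A truncated version is required here.

**Lemma 3:** Let $\mathcal R$ be a commutative algebra over a field, graded by the nonnegative integers, and let $u_1,\dots,u_g$ have degree one. Suppose that, for each $i$, multiplication by $u_i$ on $\mathcal R/(u_{i+1},\dots,u_g)$ is injective in degrees at most $r$. Let $W\ge r+1$, and let $Y_1,\dots,Y_{W+g-1}$ be homogeneous of degree $r$ with

$$\sum_{i=1}^g u_iY_{k+i-1}=0,\qquad k=1,\dots,W. \tag{5}$$

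Then every $Y_\ell$ is zero.

*Proof.* Use induction on $g+r$. The case $g=1$ is the injectivity assumption.

For $g>1$, reduce (5) modulo $u_g$. By induction, $Y_\ell=u_gY'_\ell$ for $\ell\le W+g-2$, where $Y'_\ell$ has degree $r-1$ and is zero if $r=0$. If $r\ge1$, the first $W-1$ equations involve only these $Y_\ell$, and $u_g$ can be cancelled from them. Induction with $W-1$ and $r-1$ then gives $Y'_\ell=0$.

The last equation now reads $u_gY_{W+g-1}=0$, so $Y_{W+g-1}=0$ as well. ∎

The assumption of Lemma 3 holds if $\mathcal R=\mathcal R_1\otimes\dots\otimes\mathcal R_g$ and each $u_i\in\mathcal R_i$ acts injectively on $\mathcal R_i$ in degrees at most $r$. Indeed, the quotients are again tensor products, and tensoring over a field preserves injectivity.

The next lemma is the main step. Divide $[0,L]$ into $g$ consecutive *cells* $C_1,\dots,C_g$ of equal length $\delta=L/g$. The *margin* of an index $j$ is $\min(j,N-1-j)$. For a multiset $U$ of taps, $|U|$ is its size and $\Sigma U$ is its sum. Two multisets are *disjoint* if no tap occurs in both.

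Given $j$ and $h\ge1$, let $E_j$ be the set of row indices of the form $j+\Sigma V-\Sigma U$ with $|U|=|V|+1\le h$. Padding $U$ and $V$ with the tap $0$ shows that $|E_j|\le H^{2h-1}$.

**Lemma 4:** Let $h\delta\le\mu\le(M-1)/2$, and let $j$ have margin at least $\mu$. Suppose that $x_j\ne0$ and that $(\mathbf{Ax})_t=0$ for all $t\in E_j$. Let $P\subseteq T$, and assume one of the following.

(a) The field is $\mathbb R$, and $P$ has at least $3h$ taps in every cell.

(b) The field is arbitrary, and $P$ has at least $h$ taps in every cell.

Then there are disjoint multisets $U$, with elements in $P$, and $V$, with elements in $T$, such that $|U|=|V|=h$ and

$$x_{j+\Sigma V-\Sigma U}\ne0 .$$

This index has margin at least $\mu-h\delta$. In case (a), $U$ can be taken without repeated elements.

*Proof.* Throughout, $U$ and $U'$ denote subsets of $P$ in case (a) and multisets of elements of $P$ in case (b). The symbol $V$ denotes a multiset of taps disjoint from them. Addition or removal of one copy of $b$ is written $+b$ or $-b$.

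For a tap $a\in C_i$, let $\bar a=(i-\frac12)\delta$ be the midpoint of its cell. The *index* of a pair $(U,V)$ is $j+\Sigma V-\Sigma U$, and its *rounded index* is $j+\Sigma V-\sum_{a\in U}\bar a$. They differ by at most $|U|\delta/2$.

A pair with $|U|=|V|=r\le h$ is called *central of level $r$* if its rounded index lies in

$$J_r=\big[\mu-r\delta/2,\ N-1-\mu+r\delta/2\big].$$

Its index then has margin at least $\mu-r\delta\ge0$. For such a pair, set

$$y(U,V)=x_{j+\Sigma V-\Sigma U}\prod_{a\in U}f_a\prod_{b\in V}f_b .$$

The empty pair is central of level $0$, and its value is $x_j\ne0$. It therefore suffices to prove the following claim for $r<h$: if $y$ vanishes on all central pairs of level $r+1$, then it vanishes on all central pairs of level $r$.

Fix $V$ with $|V|=r$. The rounded indices of the pairs $(U',V)$ with $|U'|=r+1$ lie in the progression $j+\Sigma V+(r+1)\delta/2+\delta\mathbb Z$. Let $\tau_1<\dots<\tau_W$ be all the points of this progression in

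$$I=\big[\mu-(r+1)\delta/2,\ M-1-\mu+(r+1)\delta/2\big].$$

The length of $I$ is at least $(r+1)\delta$, so $W\ge r+1$.

Suppose $(U',V)$ has rounded index $\tau_k$. Its index $t$ lies in $[0,M-1]$ because $(r+1)\delta\le\mu$, and so $t\in E_j$. Multiplying the equation $(\mathbf{Ax})_t=0$ by the signs of $U'$ and $V$ gives

$$\sum_{b\in U'}y(U'-b,V)+\sum_{b\in T\setminus U'}y(U',V+b)=0, \tag{6}$$

where each tap $b$ is counted once.

The pairs in the second sum have rounded indices $\tau_k+b\in I+[0,L]=J_{r+1}$. They are central of level $r+1$, so the second sum is zero. The pairs in the first sum have rounded indices $\tau_k+\bar b\in J_r$, so they are central of level $r$. Hence

$$\sum_{b\in U'}y(U'-b,V)=0. \tag{7}$$

Introduce a variable $z_a$ for each $a\in P$ that does not occur in $V$. Let $\mathcal R$ be the polynomial ring in these variables, taken modulo their squares in case (a). Let $u_i$ be the sum of the variables of the cell $C_i$. Each cell has at least $3h-r\ge2r+1$ variables in case (a), and at least one in case (b). Thus $\mathcal R$ satisfies the assumption of Lemma 3, by Lemma 2 in the first case and because a polynomial ring is a domain in the second.

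Since $J_r=[\min I+\delta/2,\ \max I+L-\delta/2]$ and $L=g\delta$, the rounded index of a central pair $(U,V)$ is one of the numbers

$$\tau_1+(\ell-\tfrac12)\delta,\qquad \ell=1,\dots,W+g-1,$$

and all of these lie in $J_r$. Define $Y_\ell=\sum y(U,V)\prod_{a\in U}z_a$, summed over the $U$ of size $r$ with the $\ell$-th of these rounded indices.

If $(U',V)$ has rounded index $\tau_k$ and $b\in U'\cap C_i$, then $U'-b$ occurs in $Y_{k+i-1}$. The equations (7) are therefore exactly the coefficients of the equations (5). Lemma 3 gives $Y_\ell=0$ for all $\ell$. As $V$ was arbitrary, the claim follows. ∎

The last lemma collects the properties of random taps. The set $T$ is called *$k$-independent* if different multisets of $k$ taps have different sums. By padding with $0$, the same then holds for all smaller sizes.

**Lemma 5:** Assume (2).

(a) If $g\le H^{2/3}$, then w.h.p. every cell contains at least $(1-o(1))H/g$ taps.

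(b) If $L\ge H^{5h}$ with $h\ge1$, then w.h.p. $T$ is $2h$-independent.

(c) W.h.p. the smallest positive tap is at least $L/H^2$.

*Proof.* (a) The number of random taps in a cell is hypergeometric with mean $(1+o(1))H/g$, and $H/g\ge H^{1/3}$. Apply the Chernoff bound, which is valid for sampling without replacement [16], and take a union bound over the cells.

(b) Label the random taps in a random order. Consider a fixed integer relation in which some random tap has a nonzero coefficient. Given the other taps, that tap is uniform on $L-H+2$ values, so

$$\Pr(\text{the relation holds})\le\frac1{L-H+2}. \tag{8}$$

Two different multisets of the same size that differ only in the taps $0$ and $L$ have different sums. There are at most $H^{4h}$ pairs of multisets of $2h$ labels, and $H^{4h}/(L-H+2)\to0$.

(c) The expected number of positive taps below $L/H^2$ is $O(1/H)$. ∎

### 3.2 Proof of the Spark Bounds

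**Theorem 1:** Assume (2). The following hold w.h.p. for the real matrix $\mathbf A$.

(a) $\ln\operatorname{spark}(\mathbf A)\le(\pi/\sqrt3+o(1))\sqrt d$.

(b) If $L\ge H^{\sqrt d}$, then $\ln\operatorname{spark}(\mathbf A)\ge0.3\sqrt d$.

(c) If $\varepsilon>0$ is fixed and $(\ln L)^{2+\varepsilon}\le H\le L^{1/5}$, then $\operatorname{spark}(\mathbf A)\ge L^{c}$ with $c=\varepsilon/(40+20\varepsilon)$.

Some lower bound on $L$ is necessary in (b), because the spark never exceeds $M+1$. Parts (a) and (c) together show that the spark first becomes a power of the signal length at $H=(\ln N)^{2+o(1)}$.

*Proof of the upper bound.* Take the null vector (4) with $s=\lfloor M/2\rfloor$. It uses $w_\sigma$ and $\tilde w_\sigma$ only for $\sigma\le M/2$. The coefficient $w_\sigma$ vanishes unless $\sigma$ is a sum of positive taps, with repetition allowed. For every $\beta>0$, the number $Q$ of such sums up to $M/2$ satisfies

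$$\ln Q\le\frac{\beta M}{2}+\sum_{a\in T\setminus\{0\}}\varphi(\beta a),\qquad \varphi(u)=-\ln(1-e^{-u}). \tag{9}$$

The function $\varphi$ is decreasing, with $\int_0^\infty\varphi=\pi^2/6$ and $\int_0^\infty\varphi^2<\infty$. Choose $\beta=\pi\sqrt{d/3}/M$. The first term of (9) is then $\pi\sqrt d/(2\sqrt3)$, and the tap $L$ contributes $o(1)$. The contribution of the random taps has mean at most

$$\frac HL\cdot\frac{\pi^2}{6\beta}=\frac{\pi\sqrt d}{2\sqrt3}.$$

Its variance is at most $\frac{H}{L\beta}\int_0^\infty\varphi^2=O(\sqrt d)$, since the taps are sampled without replacement. By Chebyshev's inequality, $\ln Q\le(\pi/\sqrt3+o(1))\sqrt d$ w.h.p.

The set $L-T$ has the same distribution as $T$, so the same bound holds for $\tilde w$. This proves (a). The exponent is that of the Hardy–Ramanujan formula [17] for the number of partitions of $d/2$.

*Proof of the lower bounds.* For an integer $h\ge1$, take

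$$g=\lceil 2hL/(M-1)\rceil, \tag{10}$$

so that $h\delta\le(M-1)/2$. Suppose that $T$ is $2h$-independent and that every cell has at least $n\ge3h$ taps. It will be shown that

$$\operatorname{spark}(\mathbf A)\ge\kappa:=\Big(\frac n{3h}\Big)^h. \tag{11}$$

Form $P$ by choosing $3h$ taps uniformly from each cell, independently between cells. Let $D(P)$ be the set of all numbers $\Sigma V-\Sigma U$, where $U$ is an $h$-subset of $P$ and $V$ is a multiset of $h$ taps disjoint from $U$.

Such a number determines $U$. Indeed, if $\Sigma V-\Sigma U=\Sigma V'-\Sigma U'$, then independence gives $V+U'=V'+U$ as multisets. Since $U$ is disjoint from $V$, it is contained in $U'$, and so $U=U'$. A fixed $h$-set lies in $P$ with probability at most $(3h/n)^h$. Therefore

$$\Pr\big(\Delta\in D(P)\big)\le1/\kappa\qquad\text{for every integer }\Delta. \tag{12}$$

Let $\mathbf x\ne0$ be a null vector. The indices of margin at least $(M-1)/2$ include $L$ consecutive integers. By Lemma 1(a), one of them, say $j$, has $x_j\ne0$. By Lemma 4(a), the support of $\mathbf x$ meets $j+D(P)$ for every $P$. Summing (12) over the support gives $1\le|\operatorname{supp}\mathbf x|/\kappa$, which is (11).

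For (b), take $h=\lfloor\sqrt{d/6}/e\rfloor$. Then $5h\le\sqrt d$ and $g=O(\sqrt H)$, so Lemma 5 applies with $n=(1-o(1))d/(2h)$. Thus $n/(3h)\to e^2$, and

$$\ln\kappa=\Big(\frac{2}{e\sqrt6}-o(1)\Big)\sqrt d,\qquad \frac{2}{e\sqrt6}>0.3003. \tag{13}$$

For (c), take $h=\lfloor\ln L/(5\ln H)\rfloor$. Then $h\ge1$, $L\ge H^{5h}$ and

$$\frac{\ln L}{10\ln H}\le h\le H^{1/(2+\varepsilon)}.$$

Since $g=O(h)$, Lemma 5 gives $n/(3h)=\Omega(H/h^2)$, which is at least $H^{\varepsilon/(4+2\varepsilon)}$ for large $H$. Hence $\kappa\ge L^c$. ∎

## 4 Performance Analysis for the Matrix

### 4.1 Reconstruction of Real Signals

A large spark does not by itself provide an efficient decoder. Here the proof does, because (12) says that the positions which can disturb an estimate of $x_j$ are spread thinly. The decoder below takes a majority vote, as is done for locally decodable codes [18].

**Theorem 2:** Assume (2). Let $K\le e^{0.3\sqrt d}$ under the condition of Theorem 1(b), or $K\le L^c/4$ under the condition of Theorem 1(c). Then w.h.p. there is a randomized algorithm which, for every $K$-sparse $\mathbf x\in\mathbb R^N$, recovers $\mathbf x$ from the noiseless measurements $\mathbf{Ax}$ with probability at least $1-1/N$. It uses $O(N^{11/5}\ln N)$ exact arithmetic operations and comparisons.

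*Proof.* Keep $h$, $\kappa$ and the random set $P$ from the proof of Theorem 1. In both cases $K\le\kappa/4$ for large $H$, and $L\ge H^{5h}$.

Fix $j$ of margin at least $(M-1)/2$. By Lemma 4(a), a vector $\mathbf v$ has $v_j=0$ whenever $\mathbf{Av}$ vanishes on $E_j$ and $\mathbf v$ vanishes on $j+D(P)$. By linear duality, there are coefficients such that

$$v_j=\sum_{t\in E_j}\lambda_t(\mathbf{Av})_t+\sum_{k\in j+D(P)}\nu_kv_k\qquad\text{for all }\mathbf v\in\mathbb R^N, \tag{14}$$

where indices outside $[0,N-1]$ are omitted. The rows in $E_j$ involve at most $H^{2h}$ columns. Gaussian elimination therefore finds the $\lambda_t$ in $O(H^{6h})=O(L^{6/5})$ operations.

Use $\sum_t\lambda_t(\mathbf{Ax})_t$ as an estimate of $x_j$. It is exact if $j+D(P)$ misses the support of $\mathbf x$. By (12), this has probability at least $1-K/\kappa\ge3/4$.

Repeat with $\lceil16\ln N\rceil$ independent choices of $P$ and take the majority value. By Hoeffding's inequality [16], the result is wrong with probability at most $N^{-2}$. Do this for $L$ consecutive indices $j$, and obtain the remaining entries from Lemma 1(a). ∎

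Basis pursuit minimizes $\|\mathbf v\|_1$ subject to $\mathbf{Av}=\mathbf{Ax}$. It cannot match this decoder, because the impulse response has a large support but carries almost all of its mass on a small part of it. Write $\mathbf x_S$ for the vector that agrees with $\mathbf x$ on $S$ and is zero elsewhere.

**Theorem 3:** Assume (2) and $L\ge H^{\sqrt d}$, and let $\omega=\omega(H)\to\infty$ arbitrarily slowly. Then w.h.p. there are a null vector $\mathbf x\ne0$ and a set $S$ such that

$$|S|\le\exp(\omega\ln^2H),\qquad \|\mathbf x_{S^c}\|_1=O(H^{-2})\,\|\mathbf x_S\|_1. \tag{15}$$

In particular, basis pursuit fails to recover $\mathbf x_S$.

*Proof.* Assume without loss of generality that $\omega\le\ln H$. Let $a_1<a_2$ be the two smallest positive taps, and put $q=\lceil5\log_2H\rceil$. Call a positive tap *short* if it is at most $qa_2$.

By Chebyshev's inequality, w.h.p. $a_2\le\omega^{1/3}L/H$, and then $L$ is not short. By Markov's inequality, applied to the number of taps in $[1,q\omega^{1/3}L/H]$, there are w.h.p. at most $k=\lfloor q\omega^{2/3}\rfloor$ short taps.

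A *word* is a finite, possibly empty, sequence of positive taps with sum at most $M-1$. By Lemma 5(c), w.h.p. every word has length at most $R=\lfloor MH^2/L\rfloor=O(H^2)$. Let $Z$ be the number of words, and let $Z'$ be the number that contain a tap which is not short.

In a word of the latter kind, replace the first such tap by any of the $2^q$ sequences of length $q$ in $a_1,a_2$. The result is again a word. Together with the position and value of the replaced tap, it determines both the original word and the inserted sequence. Hence

$$2^qZ'\le RHZ,\qquad\text{so that}\qquad Z'=O(H^{-2})Z. \tag{16}$$

By (8), the probability of a nontrivial relation among at most $k$ random taps, with coefficients bounded by $R$ in absolute value, is at most

$$\frac{(H(2R+1))^k}{L-H+2}=o(1).$$

So w.h.p. two words in short taps with the same sum are rearrangements of each other.

Take the null vector (4) with $s=M-1$. By (3), $w_\sigma$ is the sum of the signs $\prod(-f_a/f_0)$ over the words with sum $\sigma$. Words in short taps with the same sum have the same sign, so they do not cancel each other.

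Let $S$ consist of $N-1$ and all indices $M-1-\sigma$ for which $\sigma$ is the sum of a word in short taps. Then

$$|S|\le(R+1)^k+1\le\exp(\omega\ln^2H),\qquad \|\mathbf x_S\|_1\ge Z-2Z',\qquad \|\mathbf x_{S^c}\|_1\le Z'.$$

Together with (16), this gives (15). The vector $-\mathbf x_{S^c}$ has the same measurements as $\mathbf x_S$ and a smaller $\ell_1$ norm. ∎

Normalizing the columns does not help, since w.h.p. their norms lie between $1$ and $\sqrt H$.

The standard null space argument [19] also shows why Theorem 2 is stated for noiseless, exactly sparse signals. Suppose a decoder has $\ell_1$ error at most $C$ times the best $|S|$-term $\ell_1$ approximation error, for every signal. It must return $\mathbf x_S$ on the measurements of $-\mathbf x_{S^c}$, and (15) then forces $C=\Omega(H^2)$.

### 4.2 Reconstruction of Binary Signals Modulo Two

The matrix $\mathbf A$ modulo 2 is a parity-check matrix of the banded form used in [9]. The check polynomial is not required to be primitive here. Let $\operatorname{dist}(\mathbf A)$ be the least weight of a nonzero null vector over $\mathbb F_2$.

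**Theorem 4:** Assume (2) and $L\ge H^{\sqrt d}$. Then w.h.p.

$$0.1\ln^2H\le\ln\operatorname{dist}(\mathbf A)\le3\ln^2H. \tag{17}$$

*Proof of the upper bound.* Over $\mathbb F_2$, the identity $F(z)^2=F(z^2)$ gives

$$\frac1{F(z)}=\prod_{i\ge0}F(z^{2^i}).$$

By Lemma 5(c), w.h.p. all but $2\log_2H+O(1)$ of these factors equal $1$ modulo $z^M$. Each factor has $H$ terms. The vector (4) with $s=M-1$ therefore has weight at most $H^{2\log_2H+O(1)}$, and $2/\ln2<3$.

*Proof of the lower bound.* Put $p=\lfloor\frac16\log_2H\rfloor$, $h=2^p$ and $h_i=2^{p-i}$ for $1\le i\le p$. Choose $g$ by (10). By Lemma 5, w.h.p. $T$ is $2h$-independent and every cell has at least $n=\Omega(H^{5/6})$ taps. Choose independent sets $P_1,\dots,P_p$, each by taking $h$ taps uniformly from every cell.

Let $\mathbf x\ne0$ be a null vector. As before, fix $j$ of margin at least $(M-1)/2$ with $x_j\ne0$. Apply Lemma 4(b) $p$ times, starting each step from the nonzero entry found in the previous one. Step $i$ uses the parameter $h_i$ and produces a pair $(U_i,V_i)$. For the set $P$ it uses $P_i$ with the taps of $V_1,\dots,V_{i-1}$ removed.

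Since $h_1+\dots+h_p<h$, at least $h_i$ taps remain in every cell at step $i$. The margin is then at least

$$\frac{M-1}2-(h_1+\dots+h_{i-1})\delta\ge h_i\delta,$$

so every step is permitted. The process ends at a nonzero entry with index $j+\Delta$, where $\Delta=\sum_i(\Sigma V_i-\Sigma U_i)$.

By independence, $\Delta$ determines the net multiplicity of each tap, that is, its multiplicity in $U_1+\dots+U_p$ minus its multiplicity in $V_1+\dots+V_p$. Let $B(\Delta)$ be the set of taps with positive net multiplicity. It has at most $h$ elements.

The multiset $U_i$ is disjoint from $V_1,\dots,V_i$, and $V_{i+1},\dots,V_p$ have only $h_i-1$ elements in total. Some tap of $U_i$ therefore belongs to $B(\Delta)$. Thus every $P_i$ meets $B(\Delta)$.

For a fixed $\Delta$, this event has probability at most $(h^2/n)^p$. It occurs for some $j+\Delta$ in the support of $\mathbf x$ whatever the sets $P_i$ are. Hence the weight of $\mathbf x$ is at least

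$$\Big(\frac n{h^2}\Big)^p\ge\exp\Big(\Big(\frac1{12\ln2}-o(1)\Big)\ln^2H\Big),$$

and $1/(12\ln2)>0.1$. ∎

No row of $\mathbf A$ meets the support of a binary null vector exactly once. An argument that proves independence of columns by finding such rows must therefore stop at $\exp(3\ln^2H)$ columns. The much larger real spark in Theorem 1 depends on the field, through Lemma 2.

## 5 Conclusion

This paper studies the sparse banded Toeplitz block with random taps, for $M/L$ tending to a positive constant. When $L\ge H^{\sqrt d}$, its spark is $\exp(\Theta(\sqrt H))$ with high probability, and exact polynomial-time recovery is possible at sparsity $e^{0.3\sqrt d}$. For the same matrices, basis pursuit fails at sparsity $\exp((\ln H)^{2+o(1)})$, and the binary distance is $\exp(\Theta(\ln^2H))$. These results concern the block itself, and not the arrays of shifted blocks formed from it in [7].

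Two points are left open. The constants $0.3$ and $\pi/\sqrt3$ in Theorem 1 do not agree, and it is natural to conjecture that the partition constant $\pi/\sqrt3$ is the true one. Also, the condition $L\ge H^{\sqrt d}$ exceeds the necessary length $\exp(\Omega(\sqrt d))$ by a factor of order $\ln H$ in the exponent.
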